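# A Short Proof of the Convergence of AdaRankGrad

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank gradient methods save memory in training large language models by confining many consecutive updates to one small subspace. For one such method, AdaRankGrad, Refael, Svirsky, Shustin, Huleihel and Lindenbaum state that the mean squared gradient norm of reversible layers falls below $\varepsilon$ after $O(\varepsilon^{-2})$ steps. We prove this theorem, in the gradient model of their analysis, by expanding one square and summing one telescoping series. The proof covers every fixed learning rate $\alpha<2/\lambda_{\max}$ and needs neither smoothness nor boundedness of the loss. It also avoids a monotonicity claim in the original argument that fails for projected steps.

## 1 Introduction

Optimizer states take up much of the memory used in training a large language model. GaLore [2] shrinks them by projecting each layer's gradient onto a low-rank subspace, which it recomputes on a fixed schedule. AdaRankGrad [1] chooses both the rank and the schedule adaptively. It keeps enough directions to capture a prescribed share of the gradient, and refreshes the subspace once the projected gradient is small.

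The main theorem of [1], Theorem 2 there, bounds the time average of the *full* squared gradient norm. The difficulty lies between refreshes, when the algorithm does not monitor the gradient outside its subspace.

The proof in [1] combines a descent inequality with an error term, a learning rate tuned to the horizon, a termination lemma for the inner loop, and the claim that the gradient's Frobenius norm never increases. That claim is derived from the recursion for unprojected gradient descent. It is false for projected steps (Section 4.1).

**Our approach and theoretical results.** We measure the gradient in the norm given by the pseudoinverse of the layer's curvature operator. A projected step decreases the square of this norm by a multiple of the squared projected gradient. This single inequality makes the projected gradients square-summable and also controls the full gradient between refreshes. The complete proof is Appendix A. Section 4 and Appendix B only examine the hypotheses.

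| Ingredient | Proof in [1] | This proof |
|---|---|---|
| Smoothness and boundedness of the loss | used | not needed |
| Learning rate | tuned to the horizon | any $\alpha<2/\lambda_{\max}$ |
| Termination of the inner loop | separate lemma | by-product |
| Descent and monotonicity | two arguments | one identity |

## 2 Related Work and Background

**Low-rank gradient optimization.** Cosson et al. [3] study descent over successive low-dimensional subspaces for approximately low-rank functions. Zhao et al. [2] introduced the gradient model used below, and proved convergence of the projected gradient for a fixed subspace. He et al. [4] obtain an $O(1/T)$ rate for deterministic GaLore with momentum and a fixed refresh period. They also show that gradient noise can prevent convergence. The analyses in [5, 6] adapt the argument of [1] to other optimizers, and [7] uses a different switching rule. The only earlier argument we know for the theorem itself is the one in [1].

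**Energy norms.** Our potential is the classical energy norm of the error from the theory of subspace correction [8]; see [9] for semidefinite systems. Comparing it with the squared gradient is the Polyak–Łojasiewicz argument [10]. The plan of bounding the current gradient by the gradient at the last refresh, and that in turn by the projected gradient, comes from the end of the proof in [1]. Our contribution is to observe that the energy norm makes this plan valid and the remaining steps unnecessary.

**The AdaRankGrad iteration.** Let $f$ be the training loss, a function of $\theta=(W^1,\dots,W^L)$. Put $G_t^j=\nabla_{W^j}f(\theta_t)$. Norms and inner products are Frobenius, and we drop $j$ when discussing one layer. Fix an information threshold $\eta_{\rm th}\in(0,1)$ and write $\delta=1-\eta_{\rm th}$.

Each layer has its own refresh times $0=T_0<T_1<\cdots$. At a refresh time $s$, it selects an orthogonal projection $P_s$ with $\|G_s-P_sG_s\|^2\le\eta_{\rm th}\|G_s\|^2$. Equivalently,

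$$\|P_sG_s\|^2\ge\delta\|G_s\|^2. \tag{1}$$

The analysis in [1] uses a truncated SVD, but any such projection will do. If $G_s=0$, take $P_s=0$. Let $\tau(t)$ be the last refresh time not exceeding $t$. The vanilla SGD update is

$$W_{t+1}=W_t-\alpha\hat G_t,\qquad \hat G_t=P_{\tau(t)}G_t. \tag{2}$$

The refresh following $s$ occurs at the first $t>s$ with

$$\|P_sG_t\|\le\sqrt\delta\,\|G_s\|^p. \tag{3}$$

The statement in [1] has $p=2$, while its proof uses the unsquared norm. We treat $p\in\{1,2\}$ together.

As in [1, Appendix A.2], gradients are exact, the rank is large enough for (1), and every subspace is used for at least one step. We omit the outer stopping test, which only truncates the run.

## 3 Method and Main Results

### 3.1 Theoretical Motivation: A Norm That Projected Steps Decrease

In a reversible network, the output on sample $k$ is $J_kWx_k$. Here $x_k$ is the input to the layer and $J_k$ is the Jacobian of the later layers. For the squared loss with targets $y_k$, the chain rule gives [2, Theorem 3.2]

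$$G=\frac1n\sum_{k=1}^n J_k^\top(J_kWx_k-y_k)x_k^\top=\mathcal SW-A, \tag{4}$$

where

$$\mathcal SX=\frac1n\sum_k J_k^\top J_kXx_kx_k^\top,\qquad A=\frac1n\sum_k J_k^\top y_kx_k^\top .$$

The small-logit cross-entropy model of [2] has the same form, with $J_k$ centered and with $J_k,y_k$ rescaled. The operator $\mathcal S$ is self-adjoint and positive semidefinite. Its matrix is the matrix $\frac1n\sum_k C_k\otimes B_k$ of [1], where $B_k=J_k^\top J_k$ and $C_k=x_kx_k^\top$.

We use the reversibility hypothesis in the form in which [1] uses it.

> **(R)** Along the run, the gradient of each layer $j$ has the form (4), with $\mathcal S^j$ and $A^j$ independent of $t$.

Constancy of the coefficients is stated in [1, Appendix A.1] and used in [1, Appendix A.2], where it gives the theorem's $\lambda_{\max}$ its meaning. Section 4.2 shows that the theorem fails for general losses if (R) is dropped.

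Let $\lambda_{\max}$ and $\mu$ be the largest and smallest nonzero eigenvalues among the $\mathcal S^j$. (If every $\mathcal S^j$ is zero, so is every gradient.) With $\mathcal S^+$ denoting the pseudoinverse, put

$$\kappa=\lambda_{\max}/\mu,\qquad \gamma=\alpha(2-\alpha\lambda_{\max}),\qquad E_t=\langle G_t,\mathcal S^+G_t\rangle\ge0 .$$

**Lemma 1 (Energy decrease).** *Under (R), for every layer and every $t$,*

$$\mu E_t\le\|G_t\|^2\le\lambda_{\max}E_t,\qquad E_{t+1}\le E_t-\gamma\|\hat G_t\|^2 .$$

The proof is in Appendix A.1.

### 3.2 Convergence of the Adaptive Low-Rank Iteration

**Theorem 2 (Convergence of AdaRankGrad).** *Run (1)–(3) with $p\in\{1,2\}$ and $0<\alpha<2/\lambda_{\max}$. Assume (R), and assume $\|G_t^j\|\le D$ for all $j$ and $t$, where without loss of generality $D\ge1$. Set*

$$C=\frac{\kappa^2D^2}{\delta\gamma}\sum_{j=1}^LE_0^j .$$

*Then all refresh times are finite, and for every $\varepsilon>0$ and every integer $T>C/\varepsilon^2$,*

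$$\frac1{TL}\sum_{j=1}^L\sum_{t=0}^{T-1}\|G_t^j\|^2\le\varepsilon. \tag{5}$$

*Moreover, there is a single $t<T$ with $\|G_t^j\|^2\le\varepsilon$ for all $j$.*

The proof is in Appendix A.2. Taking $T=T_N$ gives both conclusions of [1, Theorem 2], because the double sum $\sum_{i<N}\sum_{t=T_i}^{T_{i+1}-1}$ there equals $\sum_{t<T_N}$. The constant $C$ does not depend on $\varepsilon$.

That theorem also assumes that $f$ is $\beta$-smooth and bounded by $M$. We need neither assumption. Since (R) concerns only the run, $f$ may be non-convex.

## 4 Examples

Both examples have a single layer $W=(u,v)^\top$. The SVD then selects the projection onto the current gradient. Fix any $\alpha\in(0,1]$ and $p\in\{1,2\}$.

### 4.1 The gradient norm can grow between refreshes

For $0<a\le\frac12$, let

$$q(u,v)=\tfrac12(au+v)^2+\tfrac12(au-1)^2 .$$

Its gradient is (4) with $n=1$, $x_1=1$, $y_1=(0,1)^\top$ and $J_1=\begin{pmatrix}a&1\\a&0\end{pmatrix}$. We have $\lambda_{\max}\le1+2a^2\le\frac32$, so $\alpha<2/\lambda_{\max}$.

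Start at $W_0=0$. Then $G_0=(-a,0)^\top$, so only $u$ moves until time $T_1$. With $\rho=1-2\alpha a^2$, the update gives $1-2au_t=\rho^t$. Hence

$$G_t=\Big(-a\rho^t,\ \tfrac12(1-\rho^t)\Big)^\top,\qquad 0\le t\le T_1 .$$

Rule (3) forces $\rho^{T_1}\le\sqrt\delta$. Thus $T_1\to\infty$ as $a\to0$, and $\|G_t\|\ge\frac12(1-\delta^{1/4})$ for $T_1/2\le t\le T_1$. Since $\|G_0\|=a$, the gradient norm can grow by an arbitrarily large factor. Also, whenever $T_1\ge2$,

$$\frac1{T_1}\sum_{t<T_1}\|G_t\|^2\ge\frac{(1-\delta^{1/4})^2}{12}.$$

To make the loss bounded, take $f=\psi(q)$, where $\psi$ is smooth, equals the identity on $[0,1]$, and is constant on $[2,\infty)$. Here $E_t=2q(W_t)$, so Lemma 1 keeps the run in $\{q\le\frac12\}$ and the run is unchanged. This $f$ is non-convex, and its constants $M,\beta,D$ can be chosen independently of $a$ and $\alpha$.

Consequently $C$ cannot depend on $M,\beta,D,\alpha,\delta$ alone, which is why $\mu$ appears in ours. The theorem in [1] asserts only that some $C$ exists. The value $4M\beta D^2/\delta^2$ computed in its proof is not valid, even with the tuned rate $\alpha\propto T^{-1/2}$ used there. Indeed, for $p=1$ and large $T$, choosing $a$ with $\rho^T=\sqrt\delta$ gives $T_1=T$.

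### 4.2 The gradient model cannot be dropped

Choose $u_0\ge1$ with $(\delta^{-1/4}-1)u_0\ge2$, and set $u_{t+1}=u_t+\alpha u_t^{-2}$. Then

$$3\alpha\le u_{t+1}^3-u_t^3\le7\alpha,$$

so $u_t\to\infty$. Let $T_0=0$, and let $T_{i+1}$ be the first $t>T_i$ with $u_t^{-2}\le\sqrt\delta\,u_{T_i}^{-2p}$. The points $z_i=u_{T_i}$ satisfy $z_{i+1}\ge\delta^{-1/4}z_i\ge z_i+2$.

Take a smooth $\phi$ supported in $[-1,1]$ with $\phi(0)=1$. Take a smooth $g$ that vanishes for $u\le0$ and equals $1/u$ for $u\ge1$. Define

$$b(u)=1-\sum_i\phi(u-z_i),\qquad f(u,v)=g(u)+b(u)\sin v .$$

This function and its first two derivatives are bounded, uniformly in $\alpha$. It is a loss applied to one linear, hence reversible, layer with input $1$.

For $u\ge1$, the gradient at $(u,0)$ is $(-u^{-2},b(u))^\top$, and $b(z_i)=0$. By induction, the run from $(u_0,0)$ is $(u_t,0)$. It refreshes at the times $T_i$ and always selects the first coordinate.

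At most $1+2(z_i+1)^2/\alpha$ iterates lie within distance $1$ of $z_i$. The $z_i$ grow geometrically, so $b(u_t)=1$ for all but $O(z_N^2)$ of the times $t<T_N$. On the other hand, $T_N\ge(z_N^3-u_0^3)/(7\alpha)$. Therefore

$$\liminf_{N\to\infty}\frac1{T_N}\sum_{t<T_N}\|G_t\|^2\ge1 .$$

So without (R), conclusion (5) can fail however small the learning rate is.

## 5 Discussion

The convergence theorem rests on two facts. Each projected step decreases an energy comparable to the squared gradient, and the switching rule keeps that decrease from being too small. The SVD and the choice of rank enter only through (1), and the rank-decay lemma of [1] is not used.

Like the analysis in [1], ours concerns exact gradients and plain gradient steps. It makes no claim about Adam updates or mini-batch noise.

## A Proofs

### A.1 Proof of Lemma 1

If $\mathcal SX=0$, then $\frac1n\sum_k\|J_kXx_k\|^2=\langle X,\mathcal SX\rangle=0$, so $\langle G_t,X\rangle=0$ by (4). Thus $G_t$ lies in $(\ker\mathcal S)^\perp=\operatorname{ran}\mathcal S$. On this space the eigenvalues of $\mathcal S$ lie in $[\mu,\lambda_{\max}]$, which gives the first claim.

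By (2) and (R), $G_{t+1}=G_t-\alpha\mathcal S\hat G_t$. We have $\mathcal S\mathcal S^+G_t=G_t$, and $\langle G_t,\hat G_t\rangle=\|\hat G_t\|^2$ because the projection is orthogonal. Expanding the square gives

$$E_{t+1}=E_t-2\alpha\|\hat G_t\|^2+\alpha^2\langle\hat G_t,\mathcal S\hat G_t\rangle\le E_t-\gamma\|\hat G_t\|^2.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

Fix a layer and a time $t$, and let $s=\tau(t)$. If $t=s$, then (1) applies. If $t>s$, then the test (3) fails at $t$. In both cases,

$$\|\hat G_t\|^2\ge\delta\min\{\|G_s\|^2,\|G_s\|^4\}\ge\frac{\delta}{D^2}\|G_s\|^4. \tag{6}$$

Since $\gamma>0$, Lemma 1 gives

$$\|G_t\|^2\le\lambda_{\max}E_t\le\lambda_{\max}E_s\le\kappa\|G_s\|^2. \tag{7}$$

Combining (6), (7) and Lemma 1,

$$\|G_t\|^4\le\frac{\kappa^2D^2}{\delta}\|\hat G_t\|^2\le\frac{\kappa^2D^2}{\delta\gamma}(E_t-E_{t+1}).$$

Summing over times and layers yields $\sum_{t\ge0}\sum_j\|G_t^j\|^4\le C$.

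By Cauchy–Schwarz, the left side of (5) is at most $\sqrt{C/(TL)}\le\varepsilon$. Also, some $t<T$ has $\sum_j\|G_t^j\|^4\le C/T<\varepsilon^2$, so $\|G_t^j\|^2\le\varepsilon$ for every $j$.

Finally, Lemma 1 gives $\hat G_t\to0$, so every positive threshold in (3) is eventually met. A zero threshold is met after one step, since then $P_s=0$. Hence all refresh times are finite. $\blacksquare$

## B Ablation Study

The hypotheses appear in slightly different forms in different parts of [1]. We record what the same argument gives for each.

**The unsquared threshold.** For $p=1$, we have $\|\hat G_t\|^2\ge\delta\|G_{\tau(t)}\|^2\ge\delta\mu E_t$. Lemma 1 then gives linear convergence, with no use of $D$:

$$\|G_t\|^2\le\kappa(1-\gamma\delta\mu)^t\|G_0\|^2 .$$

The average in (5) is therefore $O(1/(\gamma T))$. This is $O(1/T)$ for fixed $\alpha$, and $O(T^{-1/2})$ for the tuned rate $\alpha\propto T^{-1/2}$.

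**Other thresholds.** Inequality (7) holds for all $s\le t$. So Theorem 2 is unchanged if the threshold in (3) uses the gradient from an earlier refresh.

With arbitrary positive thresholds, refresh times are still finite because $\hat G_t\to0$. Then (1) gives $G_{T_i}\to0$, and (7) gives $G_t\to0$. Thus (5) holds for all sufficiently large $T$.

**A delayed start.** Suppose (R) holds only for $t\ge t_0$. Lemma 1 then holds from $t_0$ on, so each layer has a refresh at some $t_1\ge t_0$. Apply Appendix A.2 from $t_1$. The earlier terms add at most $t_1D^4$ to that layer's contribution to $C$.

**No gradient model.** Drop (R), and suppose that $f$ is $\beta$-smooth, $|f|\le M$ and $\alpha<2/\beta$. Smoothness gives

$$f(\theta_{t+1})\le f(\theta_t)-\tfrac12\alpha(2-\alpha\beta)\sum_j\|\hat G_t^j\|^2. \tag{8}$$

Inequality (6) does not use (R), so in each layer

$$\sum_{t\ge0}\|G_{\tau(t)}\|^4\le\frac{4MD^2}{\delta\alpha(2-\alpha\beta)} .$$

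Each layer therefore still reaches $\|G_t^j\|^2\le\varepsilon$ within $O(\varepsilon^{-2})$ steps, at a time that may depend on $j$.

**Abstract coefficients.** Suppose $G_t=\mathcal SW_t-A$ for an arbitrary self-adjoint positive semidefinite $\mathcal S$ and an arbitrary $A$, not necessarily arising from a network. Appendix A used the network only to show that $G_t\in\operatorname{ran}\mathcal S$. The bound $|f|\le M$ supplies this fact in either of two cases:

- The loss is $\beta$-smooth and $\alpha<2/\beta$, as is true of the tuned rate in [1] for large horizons. Then (8) holds.
- The gradient formula also holds on the segments between consecutive iterates. Integrating along them gives (8) with $\lambda_{\max}$ in place of $\beta$.

In both cases (6) and (8) give $G_{\tau(t)}\to0$. The closed affine space $-A+\operatorname{ran}\mathcal S$ contains every $G_t$, so it contains $0$ and equals $\operatorname{ran}\mathcal S$. Theorem 2 follows with the same constant.
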